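# Myopic Principals and Diligent Incumbents: Markov Equilibria Approach the First Best When Office Is Valuable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add hidden effort to the incumbent–challenger model of Banks and Sundaram (1990). There are finitely many types, with smooth, strictly concave payoffs on a bounded interval of efforts and distinct ideal efforts below the maximum. Rewards have a smooth density with monotone likelihood ratios, strictly log-concave in effort, and are normal or have bounded score. Suppose the discounted benefit of one more term in office exceeds a fixed threshold. We construct pure Markov-perfect equilibria in which the principal is myopic and every officeholder's effort is arbitrarily close to the maximum. No player needs to be patient. Such equilibria must dismiss some agents who are almost surely of the best type. With two types ordered by marginal cost and a sufficiently valuable office, no pure Markov-perfect equilibrium uses a cutoff in beliefs.

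## 1. Introduction and summary

In this paper we ask how much effort a ***principal*** can obtain from a succession of ***agents*** when all behavior depends only on reputation. In each period one agent, the ***incumbent***, takes a hidden action which determines the distribution of the principal's reward. His taste for work depends on a privately known ***type***. After seeing the reward, the principal keeps him or replaces him with an untried ***challenger***. She cannot pay him or commit herself, and there is no term limit. The leading application is to repeated elections.

Banks and Sundaram (1990) solved the version of this problem in which agents take no actions. They showed that with two types the optimal rule is ***myopic***: the incumbent stays exactly when he promises a larger reward than a challenger in the coming period. They also gave a three-type example in which myopia fails. Their concluding section proposes the game with effort and asks two questions that concern us here. Are there Markov-perfect equilibria with a myopic principal? When do higher types invariably take higher actions?

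These questions bear on whether a principal who only looks forward can discipline anyone (Fearon (1999)). There is a simple reason for doubt. If all types work fully, rewards say nothing about type, so reputation cannot move and provides no incentive. If types behave differently, the principal learns, and incentives fade as she does (Holmström (1999)). With a two-period term limit, the setting of Banks and Sundaram (1998), Duggan (2017) proves a bound on equilibrium effort that is uniform in the office benefit and the discount factor.

The positive results we know of avoid the difficulty by using more of the history than the belief, or by shortening the horizon.

- Banks and Sundaram (1993) use a fixed performance standard, as in Ferejohn (1986). It is enforced by the expectation that an agent who has once failed it will shirk.
- Anesi and Buisseret (2022) approximate the first best with changing types, very patient players and history-dependent punishments.
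- Kartik, Lipnowski and Pei (2025) characterize when full effort is possible in a model with a type who always works. In their full-effort equilibria nothing is learned, and retention depends on the record instead.
- Duggan and Martinelli (2020) obtain high first-period effort in a two-period model when office is valuable.

On Markov equilibria themselves, Schwabe (2009) has a negative result for a variant in which one type cannot work. Berliant and Duggan (2008) report an existence theorem for belief-stationary equilibria in a general model. We do not use their theorem, and our contribution concerns the form and the value of Markov equilibria rather than existence as such. Duggan and Martinelli (2017) survey the field.

Section 2 describes the model, and Section 3 contains the main result. Under the assumptions of Section 2, if office is sufficiently valuable, there are pure Markov-perfect equilibria in which the principal is myopic, actions are ordered by type at every belief, and every agent in office works as nearly fully as we please. This holds for any finite number of types and every discount factor of the principal. The required office benefit does not grow as the approximation improves. So, for valuable offices, both of Banks and Sundaram's questions have affirmative answers, and the restriction to Markov strategies does not lower the supremum of the principal's equilibrium payoffs.

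The idea is to let the worst type fall very slightly short of full effort. Rewards then move the belief by tiny amounts, which barely matter for selection but suffice to record performance. The principal retains the incumbent when his reputation lies in one of a sequence of narrow bands. The bands shrink geometrically, and so does the worst type's shortfall, which makes her strictly prefer a survivor to a challenger. Between the bands, the types are expected to separate widely. Reputation would then almost certainly jump clear of the bands, so the incumbent would have no reason to work, and she strictly prefers to dismiss him. The threat is that of Banks and Sundaram (1993); what is new is that the posterior alone can carry it.

Section 4 shows that the principal can do better than the best type's ideal effort only if she dismisses some incumbents whom she believes almost surely to be of that type. Section 5 returns to two types and the rule "retain if the posterior exceeds the prior." With normal rewards this rule survives when agents are impatient. When office is valuable, no cutoff rule is part of a pure equilibrium. Section 6 discusses the limits of the results.

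## 2. The model

### 2.1 Notation, definitions, and assumptions

There are infinitely many agents. Their types are independent draws from $\Omega=\{\omega_1,\dots,\omega_K\}$, $K\ge2$, according to a known distribution $\pi$ with every $\pi_k>0$. Each agent knows his own type.

In each period the incumbent privately chooses $a\in[0,1]$. A public reward $r$ is then drawn from the density $f(\cdot\mid a)$ on an interval $X\subseteq\mathbb R$. An incumbent of type $\omega_k$ receives $b+u_k(a)$, where $b>\max_{k,a}|u_k(a)|$ is the ***office benefit***. A replaced agent receives zero and never returns. Agents discount by $\rho\in(0,1)$. The principal receives the rewards and discounts by $\delta\in[0,1)$.

Write $S(r,a)=\partial\log f(r\mid a)/\partial a$ for the ***score***. We assume the following throughout.

**A1.** Each $u_k$ is $C^2$ with $u_k''<0$. The maximizers satisfy $1>a_1^*>\dots>a_K^*\ge0$, and $u_k'(1)>u_K'(1)$ for $k<K$.

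**A2.** The density $f$ is positive and $C^4$ on $X\times[0,1]$, with $\partial S/\partial r>0$ and $\partial S/\partial a<0$. There is a function $F$ with $\int(1+|r|)F(r)\,dr<\infty$ that bounds $f$, $|f_a|$ and $|f_{aa}|$ for all $a$.

**A3.** Either $S$ is bounded, or $f(\cdot\mid a)$ is normal with mean $a$ and variance $\sigma^2$.

A2 and A3 cover effort plus normal noise, effort plus logistic noise, and $f(r\mid a)\propto e^{ar}$ on a compact interval. The expected reward $R(a)=\int rf(r\mid a)\,dr$ has a continuous derivative. This derivative is the covariance of $r$ and $S$, and so is positive. The principal's ***first best*** is $R(1)$ per period.

The state is the principal's belief $p\in P(\Omega)$ about the incumbent. A ***Markov profile*** consists of Borel functions $a_k:P(\Omega)\to[0,1]$ and $\alpha:P(\Omega)\to\{0,1\}$, where $\alpha=1$ means retention. Challengers start at $\pi$. Given a profile, put

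$$f^p(r)=\sum_kp_kf(r\mid a_k(p)),\qquad \beta_k(p,r)=\frac{p_kf(r\mid a_k(p))}{f^p(r)},\qquad \bar R(p)=\sum_kp_kR(a_k(p)).$$

The profile is an ***equilibrium*** if there are bounded Borel functions $W_k$ and $V$ such that, at every $p$,

$$W_k(p)=\max_{a\in[0,1]}\Big\{b+u_k(a)+\rho\int\alpha(\beta(p,r))\,W_k(\beta(p,r))\,f(r\mid a)\,dr\Big\},\tag{1}$$

$$V(p)=\bar R(p)+\delta\int\max\{V(\beta(p,r)),V(\pi)\}\,f^p(r)\,dr,\tag{2}$$

the action $a_k(p)$ attains the maximum in (1), and $\alpha(p)$ is $1$ if $V(p)>V(\pi)$ and $0$ if $V(p)<V(\pi)$.

Thus "equilibrium" always means a symmetric Markov-perfect equilibrium in pure strategies. By discounted dynamic programming, (1) and (2) also rule out profitable history-dependent deviations. Since $f>0$, Bayes' rule applies after every history.

The ***value*** of an equilibrium is $v=(1-\delta)V(\pi)$. Following Banks and Sundaram (1990), we call the principal ***myopic*** if $\alpha(p)=1$ exactly when $\bar R(p)>\bar R(\pi)$.

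Every equilibrium has

$$v<R(1).\tag{3}$$

Otherwise all types would choose $1$ at $\pi$. The belief would then not move, and (1) would give $a_k(\pi)=a_k^*<1$.

### 2.2 Evidence about a small shortfall

For $x\in[0,1]$ define $H_x(r)=\int_0^1S(r,1-tx)\,dt$, so that

$$\log\frac{f(r\mid1)}{f(r\mid1-x)}=xH_x(r).$$

By A2, $H_x'>0$. Let $g(h,x,s)$ be the density of $H_x(r)$ when the action is $1-s$, and let $\psi=-\partial g/\partial s$. Here $x$ is the shortfall the principal suspects, and $s$ is the actual shortfall.

**Lemma.** There are positive constants $\bar h,\bar x,\kappa,C$ such that, for $x\in[0,\bar x]$ and $s\in[0,1]$:

i) on $|h|\le\bar h$, the functions $g$ and $\psi$ are $C^2$, $g>0$, and $\psi(h,0,0)=h\,g(h,0,0)$;

ii) for $|h|\le\bar h$ and $s_0\in[0,\bar x]$,
$$g(h,x,s)\le g(h,x,s_0)-\psi(h,x,s_0)(s-s_0)-\kappa(s-s_0)^2;$$

iii) for $|h|\ge C$, the functions $g$, $\psi$ and their first derivatives are at most $Ce^{-|h|}$ in absolute value.

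*Proof.* The function $S(\cdot,1)$ is strictly increasing and has mean zero under $f(\cdot\mid1)$. It therefore vanishes at an interior point $r_0$ of $X$. Near $(h,x)=(0,0)$, the equation $H_x(r)=h$ has a $C^3$ solution $r(h,x)$, and

$$g=f(r(h,x)\mid1-s)\,\frac{\partial r}{\partial h},\qquad \psi=S(r(h,x),1-s)\,g.$$

This gives (i).

For (ii), the excess of $g(h,x,s)$ over its tangent at $s_0$ equals $(s-s_0)^2Q$, where

$$Q=\int_0^1(1-t)\,g_{ss}(h,x,s_0+t(s-s_0))\,dt$$

is continuous in $(h,x,s_0,s)$. The function $\log f(r_0\mid\cdot)$ has negative second derivative, and its first derivative vanishes at $1$. Hence $Q<0$ for every $s\in[0,1]$ when $h=x=s_0=0$. By compactness, $Q\le-\kappa$ for some $\kappa>0$ once $\bar h$ and $\bar x$ are small.

For (iii), a bounded score makes $g$ vanish for large $|h|$. In the normal case $g=\sigma\phi(\sigma h+(s-x/2)/\sigma)$, where $\phi$ is the standard normal density. QED

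## 3. Existence of nearly first-best myopic equilibria

**Theorem 1.** Assume A1–A3. There is a number $\bar b$, depending only on $f$ and $u_1,\dots,u_K$, with the following property. If $\rho b\ge\bar b$, then for every $\pi$ and every $\epsilon>0$ there is a Markov profile which is an equilibrium for every $\delta\in[0,1)$, and in which:

i) the principal is myopic;

ii) $a_1(p)\ge\dots\ge a_K(p)$ and $a_1(p)>a_K(p)$ at every $p$;

iii) $a_k(p)\ge1-\epsilon$ for every $k$, whenever $p=\pi$ or $\alpha(p)=1$.

In particular, the supremum of equilibrium values is the first best $R(1)$.

By (3), this supremum is never attained.

*Proof.*

**Step 1. The retention set.**

Let $m(z)=z^2g(z,0,0)$. By part (i) of the Lemma, we can choose $z_*\in(0,\bar h/2)$ so that $m'>0$ on $Z=[z_*/2,2z_*]$. Put

$$\Gamma=-u_K'(1)/m(z_*)>0.$$

Let $\lambda\in(0,1/4)$ be a small number, to be fixed at the end of Step 3 in terms of $f$ and the $u_k$ alone. Set $\bar b=\Gamma/\lambda^3$. Given $\rho b\ge\bar b$, define

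$$\tau=\frac{\Gamma}{\rho b\lambda}\le\lambda^2.$$

Finally let $\eta\in(0,\lambda^2]$, to be made small in Steps 4 and 5.

For $0<p_K<1$ define

$$y(p)=\log\frac{1-p_K}{p_K},\qquad d(p)=y(\pi)+\eta-y(p).$$

Thus $d(\pi)=\eta$, and evidence against the worst type lowers $d$. Define

$$D=\bigcup_{n\ge1}\big[\eta\lambda^n,\ \eta\lambda^n(1+\tau)\big],\qquad E=\{p:0<p_K<1,\ d(p)\in D\}.$$

The bands making up $D$ are disjoint and lie in $(0,\eta)$. The principal will retain the incumbent exactly on $E$. Write $D^+=D\cup\{\eta\}$.

At a belief in $E\cup\{\pi\}$ with $d(p)=d$, the types $k<K$ will choose $1$. Type $K$ will choose $1-x$, where $x=d/z$ for some $z\in Z$. Note that $x=O(\lambda^2)$, so $x\le\bar x$ for small $\lambda$. Bayes' rule then gives the next value of $d$ as

$$d'=d-xH_x(r).$$

For a bounded function $w$ on $D$ and $\chi\in\{g,\psi\}$, define

$$\langle w,\chi\rangle(d,z,s)=\frac{z}{\lambda\tau d}\int_Dw(\xi)\,\chi\big(z(1-\xi/d),\,d/z,\,s\big)\,d\xi.$$

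Suppose an incumbent's continuation value is $b\,w(d')$ on $D$ and zero elsewhere. By a change of variables and the definition of $\tau$, his discounted expected continuation value from the action $1-s$ is

$$\rho b\int \mathbf 1_D(d')\,w(d')\,f(r\mid1-s)\,dr=\Gamma\,\langle w,g\rangle(d,z,s).\tag{4}$$

**Step 2. Three estimates.**

Let $\mathcal W$ be the set of continuous functions $w:D\to[1-\lambda,1+\lambda]$, with the sup norm. Let $s$ be either $0$ or $d/z$, and let a prime denote the total derivative in $z$. Below, $C$ denotes constants depending only on $f$ and the $u_k$. The symbol $o(1)$ refers to $\lambda\to0$, uniformly in $\tau,\eta\le\lambda^2$, $d\in D^+$, $z\in Z$ and $w\in\mathcal W$.

We claim, first, that for $w\in\mathcal W$,

$$\langle w,\psi\rangle=m(z)+o(1),\qquad\langle w,\psi\rangle'=m'(z)+o(1).\tag{5}$$

Second, for small $\lambda$ and any bounded $\varphi$,

$$|\langle\varphi,\psi\rangle|\le C\|\varphi\|,\qquad|\langle\varphi,g\rangle|+|\langle\varphi,g\rangle'|\le C\|\varphi\|/\lambda.\tag{6}$$

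Third, for small $\lambda$, $w\in\mathcal W$ and all $\tilde s\in[0,1]$,

$$\langle w,g\rangle(d,z,\tilde s)\le\langle w,g\rangle(d,z,s)-\langle w,\psi\rangle(d,z,s)\,(\tilde s-s).\tag{7}$$

To prove these, write $d=\eta\lambda^n(1+\tau t)$ with $n\ge0$ and $t\in[0,1]$. Splitting the integral into bands gives

$$\langle w,\chi\rangle=\frac z{1+\tau t}\sum_{j\ge1-n}\lambda^{j-1}\int_0^1w\big(\eta\lambda^{n+j}(1+\tau\theta)\big)\,\chi(h_j,d/z,s)\,d\theta,$$

where

$$h_j=z\Big(1-\lambda^j\,\frac{1+\tau\theta}{1+\tau t}\Big).$$

For $j\ge0$ we have $|h_j|\le2z_*<\bar h$, so parts (i) and (ii) of the Lemma apply. There are four kinds of terms.

*The next band, $j=1$.* Here $h_1=z(1+O(\lambda))$, while $d/z$, $s$ and their $z$-derivatives are $O(\lambda^2)$. The term and its derivative are $O(\|w\|)$. For $\chi=\psi$ and $w\in\mathcal W$, the term is $z\psi(z,0,0)+o(1)=m(z)+o(1)$, and its derivative is $m'(z)+o(1)$.

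*Later bands, $j\ge2$.* These terms and their derivatives sum to $O(\lambda)\|w\|$.

*The current band, $j=0$.* For $\chi=g$, the term and its derivative are $O(\|w\|/\lambda)$. For $\chi=\psi$, all three arguments of $\psi$ and their $z$-derivatives are $O(\lambda^2)$, and $\psi(0,0,0)=0$. So the term and its derivative are $O(\lambda)\|w\|$.

*Earlier bands, $j\le-1$.* Here $|h_j|\ge(z_*/2)(\lambda^j/2-1)$ and $|\partial h_j/\partial z|=|h_j|/z$. By part (iii) of the Lemma, the $j$th term, its $z$-derivative and (for $\chi=g$) its second derivative in the shortfall are bounded by

$$C\|w\|\lambda^{j-1}\sup_\theta(1+|h_j|)e^{-|h_j|}.$$

These bounds sum to $o(1)\|w\|$.

This proves (5) and (6). For (7), part (ii) of the Lemma shows that each term with $j\ge0$ lies below its tangent at $s$. The term $j=1$ does so by at least $(\kappa z_*/4)(\tilde s-s)^2$. The terms with $j\le-1$ together exceed their tangent by at most $o(1)(\tilde s-s)^2$, and (7) follows.

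**Step 3. Actions on $E\cup\{\pi\}$.**

Fix $w\in\mathcal W$ and $d\in D^+$. By (4), the first-order condition for type $K$ to choose the shortfall $d/z$ that is expected of him is

$$\langle w,\psi\rangle(d,z,d/z)+u_K'(1-d/z)/\Gamma=0.\tag{8}$$

By (5), the left side is $m(z)-m(z_*)+o(1)$, and its derivative is $m'(z)+o(1)$. So for small $\lambda$, (8) has a unique solution $z(d;w)$ in $Z$. This solution equals $z_*+o(1)$ and is continuous in $d$. Since the derivative is bounded away from zero, (6) gives

$$|z(d;w)-z(d;\tilde w)|\le C\|w-\tilde w\|.$$

For $d\in D$, and with $z=z(d;w)$, define

$$Mw(d)=1+\frac1b\Big[u_K(1-d/z)+\Gamma\langle w,g\rangle(d,z,d/z)\Big].$$

Since $b\ge\Gamma/\lambda^3$, (6) implies

$$\|Mw-1\|\le C\lambda^2,\qquad\|Mw-M\tilde w\|\le C\lambda^2\|w-\tilde w\|.$$

For small $\lambda$, $M$ is therefore a contraction of $\mathcal W$ into itself. Let $w_K$ be its fixed point, and put $z(d)=z(d;w_K)$ and $x(d)=d/z(d)$.

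For $k<K$, the same bounds give a solution $w_k\in\mathcal W$ of

$$w_k(d)=1+\frac1b\Big[u_k(1)+\Gamma\langle w_k,g\rangle(d,z(d),0)\Big],\qquad d\in D.$$

Now consider, for $d\in D^+$, the objective of type $k$,

$$s\longmapsto u_k(1-s)+\Gamma\langle w_k,g\rangle(d,z(d),s).$$

By (7) and the strict concavity of $u_k$, it lies below its tangent at the prescribed shortfall, strictly so at every other point. For type $K$ that tangent is horizontal, by (8). For $k<K$ its slope at $s=0$ is

$$-u_k'(1)-\Gamma m(z_*)+o(1)=u_K'(1)-u_k'(1)+o(1)<0.$$

Thus each type's prescribed action is his unique best response, and for $d\in D$ it gives him the value $b\,w_k(d)$.

We record two more facts. First, the probability that $d'\in D$ under any prescribed action is $\lambda\tau\langle1,g\rangle\le C\tau$. So for small $\lambda$,

$$\operatorname{prob}\{d'\in D\}\le1/2.\tag{9}$$

Second, for $d\in D$ we have $x(d)\le4\lambda\eta/z_*\le8\lambda\,x(\eta)$. Since $R'$ is continuous and positive, for small $\lambda$,

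$$R(1)-R(1-x(d))<\tfrac12\big[R(1)-R(1-x(\eta))\big],\qquad d\in D.\tag{10}$$

We now fix $\lambda$ small enough for all of the above. This fixes $\bar b$, and everything proved so far holds for every $\eta\le\lambda^2$.

**Step 4. Actions at the remaining beliefs.**

Choose $\gamma>0$ so that $a_1^*+\gamma<1$ and the intervals $A_k=[a_k^*-\gamma,a_k^*+\gamma]\cap[0,1]$ are disjoint. Let $\gamma_0>0$ be the distance between $A_K$ and $A_{K-1}$.

If $p_K\in\{0,1\}$, the posterior never enters $E$, and we set $a_k(p)=a_k^*$.

Otherwise, suppose the principal expects the actions $\mathbf a\in A_1\times\dots\times A_K$. Then $d'=d(p)-\Lambda(r)$, where

$$\Lambda(r)=\log\sum_{k<K}\frac{p_k}{1-p_K}\,\frac{f(r\mid a_k)}{f(r\mid a_K)}.$$

The derivative $\Lambda'(r)$ is a weighted average of the numbers $\int_{a_K}^{a_k}(\partial S/\partial r)\,da$. Hence

$$\Lambda'(r)\ge\nu(r):=\gamma_0\min_a\frac{\partial S}{\partial r}(r,a)>0.$$

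The set $J$ of rewards with $0<d'<\eta$ therefore satisfies $\int_J\nu\le\eta$. For any $N>0$,

$$\int_JF\le N\eta+\int_{\{F>N\nu\}}F.$$

So $\int_JF\to0$ as $\eta\to0$, uniformly in $p$ and $\mathbf a$.

Type $k$ chooses $a$ to maximize

$$u_k(a)+\rho b\int\mathbf 1_D(d')\,w_k(d')\,f(r\mid a)\,dr.\tag{11}$$

The second term and its first two derivatives in $a$ are at most $2b\int_JF$ in absolute value. For small $\eta$, therefore, (11) is strictly concave and its maximizer lies in $A_k$.

The function $\mathbf 1_Dw_k$ has only countably many discontinuities, and $\Lambda$ is strictly increasing. By dominated convergence, (11) is continuous in $(p,\mathbf a,a)$, so its maximizer is continuous in $(p,\mathbf a)$. By Brouwer's theorem there is, for each $p$, a vector $\mathbf a$ which equals the vector of best responses. The correspondence of such vectors has closed graph and takes values in a compact set, so it has a Borel selection. We use this selection at all remaining $p\notin E\cup\{\pi\}$.

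Set $\alpha=\mathbf 1_E$. Let $W_k(p)=b\,w_k(d(p))$ on $E$, and define $W_k$ elsewhere by the right side of (1). Steps 3 and 4 show that (1) holds at every belief, with the maximum attained by the prescribed action. Property (ii) holds by construction. Property (iii) holds for small $\eta$, because $x(d)\le2\eta/z_*$.

**Step 5. The principal.**

Let $L(p)=R(1)-\bar R(p)$ be the principal's current loss. Then

$$L(\pi)=\pi_K\big[R(1)-R(1-x(\eta))\big]$$

is positive and tends to zero with $\eta$. On $E$ we have $p_K<\pi_K$, so (10) applies. At all other beliefs except $\pi$, the loss is at least $R(1)-R(a_1^*+\gamma)>0$. Thus, for small $\eta$,

$$0\le L(p)<\tfrac12L(\pi)\ \text{ on }E,\qquad L(p)>3L(\pi)\ \text{ off }E\cup\{\pi\}.\tag{12}$$

This proves (i).

It remains to show that $\alpha$ is optimal for every $\delta$. Let $V(p)$ be the principal's payoff when an agent begins a term at belief $p$ and she follows $\alpha$ afterwards. Let $T\ge1$ be the number of terms this agent serves from then on, and let $p^0=p,p^1,\dots$ be the beliefs at which he serves them. By (9), $\mathbb E\,T\le2$ when $p\in E\cup\{\pi\}$, and $\mathbb E\,T\le3$ always.

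Put $L^*=R(1)-(1-\delta)V(\pi)$. Since the process restarts at $\pi$ after $T$ terms,

$$V(p)-V(\pi)=\mathbb E\sum_{t<T}\delta^t\big(L^*-L(p^t)\big).\tag{13}$$

Taking $p=\pi$ shows that $L^*$ is an average of $L(\pi)$, with weight at least $1/2$, and of losses on $E$. Hence

$$\tfrac12L(\pi)\le L^*\le L(\pi).$$

If $p\in E$, every term in (13) is positive by (12). If $p\notin E\cup\{\pi\}$, the right side of (13) is at most $3L^*-L(p)<0$. So $\alpha$ always selects the larger of $V(p)$ and $V(\pi)$, and $V$ satisfies (2). QED

The principal is indifferent only at the single belief $\pi$, and every agent has a unique best response at every belief. No randomization, public or private, is used.

## 4. A bound when good reputations are safe

In Theorem 1, an incumbent whose reputation rises too far is dismissed. We now show that this cannot be avoided. The argument is the familiar one that reputational incentives vanish near certainty (Holmström (1999); Cripps, Mailath and Samuelson (2004)). The conclusion is a counterpart, without term limits, of Duggan's (2017) bound.

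**Theorem 2.** Suppose that, in an equilibrium, there is a $k$ such that the principal retains the incumbent at every interior belief with $p_k$ sufficiently close to $1$. Then $v\le R(a_k^*)\le R(a_1^*)$.

*Proof.* In one period the odds $(1-p_k)/p_k$ are multiplied by at most $\max_{a,a'}f(r\mid a)/f(r\mid a')$. This is finite for each $r$, and since $f\le F$, its distributions under all actions are uniformly tight. Fix a number of periods and a neighborhood of the point mass on $\omega_k$. As $p_k\to1$, the probability that the belief stays in that neighborhood throughout those periods tends to one, whatever actions are taken. Interior beliefs remain interior.

Let $U=b+u_k(a_k^*)$. We always have $W_k\le U/(1-\rho)$. By choosing $a_k^*$ forever, type $k$ obtains a payoff tending to this bound as $p_k\to1$ through interior beliefs. But (1) gives

$$W_k(p)\le b+u_k(a_k(p))+\rho U/(1-\rho).$$

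Hence $a_k(p)\to a_k^*$, and so $\bar R(p)\to R(a_k^*)$. The first paragraph now gives $V(p)\to R(a_k^*)/(1-\delta)$. Retention requires $V(\pi)\le V(p)$, which proves the claim. QED

Kartik, Lipnowski and Pei (2025) find that replacement despite a favorable reputation marks the equilibria with poor long-run outcomes. In their model the good type works fully without incentives. Here even the best type needs incentives, and such replacement is a feature of every equilibrium with $v>R(a_1^*)$.

## 5. Can cutoff rules be part of an equilibrium?

Let $K=2$, so that $y=\log(p_1/p_2)$. Without effort, the myopic rule is the same as the rule "retain if $p_1>\pi_1$." With effort the two can differ. We say that $\alpha$ is a ***cutoff rule*** if, for some $\hat p\in[0,1]$, it retains when $p_1>\hat p$ and replaces when $p_1<\hat p$.

When incentives are weak, Theorem 4 of Banks and Sundaram (1990) carries over in full.

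**Theorem 3.** Let $K=2$, let rewards be normal, and fix $b$, $\pi$ and $\delta$. For all sufficiently small $\rho$ there is an equilibrium in which the principal is myopic and retains exactly when $p_1>\pi_1$.

*Proof.* Take $y\in[-\infty,\infty]$ as the state, with absorbing endpoints, and let $y_0=y(\pi)$. Let $A_1,A_2$ be as in Step 4 above, and write $\mathbf a^*=(a_1^*,a_2^*)$.

If $\mathbf a\in A_1\times A_2$ is expected and $a$ is chosen, the increment of $y$ is normal, with mean $(a_1-a_2)\big(a-\tfrac{a_1+a_2}{2}\big)/\sigma^2$ and variance $(a_1-a_2)^2/\sigma^2$. For bounded $w$, let $Pw(y,\mathbf a,a)$ be the expectation of $w$ at the next state. The variance is bounded away from zero, so the derivatives of $Pw$ up to second order are bounded by $C\|w\|$.

Consider pairs $w=(w_1,w_2)$ of Borel functions bounded by $2\max_{k,a}(b+u_k(a))$. For small $\rho$, the objective $u_k(a)+\rho Pw_k$ is uniformly strictly concave. Its maximizer is $a_k^*+O(\rho)$, and is Lipschitz in $(y,\mathbf a,w)$ with constant $O(\rho)$. The best-response map in $\mathbf a$ is thus a contraction. Its fixed point $\mathbf a(y;w)$ equals $\mathbf a^*+O(\rho)$ and is Lipschitz in $(y,w)$ with constant $O(\rho)$. It follows that

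$$w_k\longmapsto\mathbf 1_{\{y>y_0\}}\max_a\big\{b+u_k(a)+\rho Pw_k(y,\mathbf a(y;w),a)\big\}$$

is a contraction on these pairs. Its fixed point gives actions $\mathbf a(y)$ satisfying (1) under the stated rule.

Let $V$ solve (2) for these actions. Let $\bar R_0$ and $V_0$ be the corresponding functions for the constant actions $\mathbf a^*$. Put $\bar Pw(y,\mathbf a)=\sum_kp_kPw(y,\mathbf a,a_k)$ and $V^+=\max\{V,V(y_0)\}$, and define $V_0^+$ likewise. Since (2) is a contraction, $\|V-V_0\|=O(\rho)$. Moreover

$$V-V_0=(\bar R-\bar R_0)+\delta\bar P(V^+-V_0^+)(y,\mathbf a(y))+\delta\big[\bar PV_0^+(y,\mathbf a(y))-\bar PV_0^+(y,\mathbf a^*)\big].$$

Each of the three terms has sup norm and Lipschitz constant $O(\rho)$.

The operator $\bar P(\cdot,\mathbf a^*)$ preserves monotonicity, because the increment of $y$ is stochastically larger under type 1 and $p_1$ increases with $y$. So $V_0-\bar R_0$ is nondecreasing. Also $\bar R_0$ is increasing, with

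$$|\bar R_0(y)-\bar R_0(y_0)|\ge c\min\{1,|y-y_0|\}$$

for some $c>0$. For small $\rho$, therefore, both $V(y)-V(y_0)$ and $\bar R(y)-\bar R(y_0)$ have the sign of $y-y_0$. QED

When office is valuable, an incumbent just below any cutoff would work so hard that the principal would want to keep him.

**Theorem 4.** Let $K=2$ and $u_1'>u_2'$ on $[0,1]$. There is a number $\hat b$, depending only on $f$, $u_1$ and $u_2$, such that if $\rho b\ge\hat b$, no (pure) equilibrium uses a cutoff rule.

*Proof.* Suppose first that $\hat p\in\{0,1\}$. Retention at interior beliefs is then independent of rewards, and each type chooses $a_k^*$. If $\hat p=0$, then $V(p)=\bar R(p)/(1-\delta)<V(\pi)$ for $0<p_1<\pi_1$. If $\hat p=1$, then $V(p)=\bar R(p)+\delta V(\pi)>V(\pi)$ for $\pi_1<p_1<1$. Both contradict the rule.

So the cutoff has finite log-odds $\hat y$. Let $C_0$ bound $|u_k|$ and $|u_k'|$, and take $b\ge2C_0$. Then $W_k\ge b/2$. The two types' flow payoffs differ by at most the fraction $4C_0/b$ of type 2's, and each type can imitate the other. Hence

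$$|W_1-W_2|\le(4C_0/b)\,W_2.$$

Take states $y\uparrow\hat y$ along which the equilibrium actions $a_1,a_2$ converge. At each such state $a_1\ne a_2$, since otherwise the belief would not move and the types would choose their distinct ideals. Up to a null set, the rewards leading to retention form the set

$$B=\{r:\log f(r\mid a_1)-\log f(r\mid a_2)>\hat y-y\}.$$

The marginal payoff of type $k$ is $G_k(a)=u_k'(a)+I_k(a)$, where

$$I_k(a)=\rho\int_BW_k(\beta(p,r))\,f_a(r\mid a)\,dr.$$

Since $\log f$ is concave in $a$, the derivative $f_a(r\mid a_2)$ has the sign of $a_1-a_2$ throughout $B$. Type 2 does not gain by moving toward $a_1$, so $|I_2(a_2)|\le C_0$. Therefore

$$\int_B|f_a(r\mid a_2)|\,dr\le\frac{2C_0}{\rho b},\qquad|I_1(a_2)-I_2(a_2)|\le\frac{4C_0^2}b.\tag{14}$$

*Claim 1. If $\rho b$ is large, then $a_1-a_2\to0$.*

If the limit is positive, every $r$ with $S(r,1)>0$ eventually lies in $B$. If it is negative, every $r$ with $S(r,0)<0$ does. The integral of $|f_a(r\mid a)|$ over either set is bounded below, uniformly in $a$, by a positive constant depending only on $f$. By Fatou's lemma, this contradicts (14) for large $\rho b$.

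*Claim 2. If $\rho b$ is large, then eventually $a_1=1$.*

The function $I_1$ is Lipschitz with constant $\|W_1\|\int F$. So Claim 1 and (14) give

$$G_1(a_1)-G_2(a_2)\ge\min(u_1'-u_2')-4C_0^2/b-o(1)>0.$$

Suppose $a_1<1$ along a subsequence. Then $G_1(a_1)\le0$, so $G_2(a_2)<0$ and $a_2=0$. Thus $a_1>a_2$, which gives $I_1(a_2)\ge0$, and also $a_1\to0$. Hence $G_1(a_1)\ge u_1'(0)-o(1)$. This is positive because $a_1^*>0$, a contradiction.

The two claims give $\bar R(p)\to R(1)$. By (2) and (3), just below the cutoff we have

$$V(p)\ge\bar R(p)+\delta V(\pi)>V(\pi).$$

The principal then strictly prefers to retain an incumbent whom the rule replaces. QED

## 6. Extensions and open questions

Theorem 1 describes what the best Markov equilibria achieve, and says nothing about the others. Its equilibria rely on exact Bayesian updating at arbitrarily fine scales. They also have high turnover: the probability of retention is $O(1/\rho b)$. It would be interesting to know whether nearly first-best Markov equilibria can have long tenures.

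The construction uses a maximal effort at which marginal cost is finite. This is what allows all types but one to pool, and the last type's shortfall to be arbitrarily small. We do not know whether Markov values can grow without bound in $b$ when effort is unbounded.

Finally, our condition concerns $\rho b$, the value of one more term, rather than $b/(1-\rho)$, the value of a career. Whether patience can substitute for a large office benefit under Markov strategies is open. So is the existence of myopic equilibria between the regimes of Theorems 1 and 3.

## References

Anesi, V. and P. Buisseret (2022) Making elections work: accountability with selection and control, *American Economic Journal: Microeconomics* 14(4):616–644.

Banks, J. and R. Sundaram (1990) Incumbents, challengers, and bandits: Bayesian learning in a dynamic choice model, Rochester Center for Economic Research Working Paper No. 235.

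Banks, J. and R. Sundaram (1993) Adverse selection and moral hazard in a repeated elections model, in *Political Economy: Institutions, Competition, and Representation*, ed. by W. Barnett, M. Hinich and N. Schofield. Cambridge: Cambridge University Press.

Banks, J. and R. Sundaram (1998) Optimal retention in agency problems, *Journal of Economic Theory* 82:293–323.

Berliant, M. and J. Duggan (2008) Dynamic political agency with adverse selection and moral hazard, mimeo.

Cripps, M., G. Mailath and L. Samuelson (2004) Imperfect monitoring and impermanent reputations, *Econometrica* 72:407–432.

Duggan, J. (2017) Term limits and bounds on policy responsiveness in dynamic elections, *Journal of Economic Theory* 170:426–463.

Duggan, J. and C. Martinelli (2017) The political economy of dynamic elections: accountability, commitment, and responsiveness, *Journal of Economic Literature* 55:916–984.

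Duggan, J. and C. Martinelli (2020) Electoral accountability and responsive democracy, *Economic Journal* 130:675–715.

Fearon, J. (1999) Electoral accountability and the control of politicians: selecting good types versus sanctioning poor performance, in *Democracy, Accountability, and Representation*, ed. by A. Przeworski, S. Stokes and B. Manin. Cambridge: Cambridge University Press.

Ferejohn, J. (1986) Incumbent performance and electoral control, *Public Choice* 50:5–25.

Holmström, B. (1999) Managerial incentive problems: a dynamic perspective, *Review of Economic Studies* 66:169–182.

Kartik, N., E. Lipnowski and H. Pei (2025) Replacement and reputation, arXiv:2512.13351.

Schwabe, R. (2009) Reputation and accountability in repeated elections, mimeo, Princeton University.
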